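# Splitting equilibrium problems with a non-convex component: the Hölder threshold $2-\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable, strongly pseudomonotone equilibrium problems in a Hilbert space whose bifunction is a sum of three components, each $\tau$-Hölder continuous in the second variable. The sum and two of the components are convex in that variable, but the third need not be. The algorithm of Hai and Thuong can then fail, even on the real line. We propose a two-scale splitting algorithm in which the non-convex subproblem is solved globally, up to a tolerance. For $\tau>2-\sqrt2$ its squared error is $O(k^{-\kappa})$, where $\kappa=2/(2-\tau)^2-1$, with a constant independent of the space and the feasible set. The threshold is exact for deterministic methods that access the problem only through projections, function values and proximal subproblems of single components. If $\tau\le2-\sqrt2$, no such method converges uniformly in an infinite-dimensional space, and none converges on all problems in a non-separable space. If a relative interior ball of the feasible set is known, our algorithm works for every $\tau\in(0,1]$.

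**Mathematics Subject Classification (2020):** 65K15, 90C33, 90C26, 90C60.

**Keywords:** Equilibrium problem, splitting algorithm, non-convex component, Hölder continuity, lower bound.

## 1. Introduction

Equilibrium problems give a common form to optimization problems, variational inequalities and Nash games [4]. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The problem is to

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge0 \text{ for every } y\in C. \qquad EP(f,C)$$

When $f$ is a sum of simpler bifunctions $f_i$, a splitting algorithm works only with the subproblems

$$\min\Big\{\mu f_i(x,y)+\tfrac12\|y-z\|^2:\ y\in C\Big\}. \tag{1.1}$$

Algorithms for two components were studied in [1, 11] under Hölder or Lipschitz-type conditions, and in [8] by means of subgradients. Differences of two bifunctions were considered in [2]. Hai and Thuong [10] gave an algorithm for three components, called 3-CSA. Their convergence theorem admits every Hölder exponent $\tau\in(0,1]$ and assumes that each $f_i(x,\cdot)$ is convex.

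The electricity market that motivates [10] has a different structure. Its third component is a *concave* production cost, although $f_1(x,\cdot)$, $f_2(x,\cdot)$ and the sum $f(x,\cdot)$ are convex. That cost happens to be smooth on the feasible set. We ask what happens without smoothness: *if the sum is convex, for which Hölder exponents can a non-convex component be split off?*

The closest results known to us impose additional structure. Convex sums of non-convex terms are treated in [15] when the terms are smooth. Recent work on proximal splitting allows Lipschitz prox-convex components [6], or locally Lipschitz Clarke regular ones [3]. Neither covers general concave functions with kinks. In DC programming, spurious critical points can be avoided in finite dimensions when the subtracted function is a finite maximum of smooth functions, by enumerating nearly active pieces [13] or by random perturbation [9].

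We assume only Hölder continuity of the non-convex component, and show that the answer changes at $\tau=2-\sqrt2\approx0.586$. Above this value, a deterministic algorithm converges strongly at a dimension-free rate (Theorem 3.3). At or below it, no deterministic method based on (1.1), projections and function values has a uniform rate in infinite dimensions, even when the component is concave (Theorem 4.4). The obstruction disappears if a relative interior ball of $C$ is known (Theorem 3.4).

Section 2 collects definitions and two lemmas. Section 3 contains the algorithm and its analysis. Section 4 gives an example on which 3-CSA fails, followed by the example that proves the threshold exact.

## 2. Preliminaries

We write $P_C$ for the projection onto $C$. For $\tau\in(0,1]$ we put

$$\omega=2-\tau,\qquad \beta=\frac{\tau}{\omega}=\frac2\omega-1,\qquad \kappa=\frac{2}{\omega^2}-1 .$$

Thus $\kappa>0$ exactly when $\tau>2-\sqrt2$.

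**Definition 2.1.** Let $\gamma>0$. A bifunction $f$ is

1. *$\gamma$-strongly monotone* if $f(x,y)+f(y,x)\le-\gamma\|x-y\|^2$ for all $x,y\in C$;
2. *$\gamma$-strongly pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le-\gamma\|x-y\|^2$ for all $x,y\in C$.

The first property implies the second.

**Definition 2.2.** A function $\varphi:C\to\mathbb R$ is *$\tau$-Hölder with constant $L$* if $|\varphi(y)-\varphi(y')|\le L\|y-y'\|^\tau$ for all $y,y'\in C$.

Part (b) of the next lemma is the familiar proximal subgradient inequality at a penalized minimizer; see [5, 7].

**Lemma 2.3.** *Let $\varphi$ be $\tau$-Hölder with constant $L$, and put $M=2L+2$. Let $z\in C$, $\mu>0$ and $0\le\varepsilon\le\mu^\beta$. Suppose that $y\in C$ minimizes $\mu\varphi+\frac12\|\cdot-z\|^2$ over $C$ up to an additive error $\mu\varepsilon$. Then:*

(a) $\|y-z\|\le M\mu^{1/\omega}$.

(b) *For all $a\in C$,*
$$\frac1\mu\langle z-y,a-y\rangle\le\varphi(a)-\varphi(y)+\frac{\|a-y\|^2}{2\mu}+\varepsilon .$$

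(c) *If $\varphi$ is convex and $\varepsilon=0$, the quadratic term in* (b) *can be omitted.*

*Proof.* Put $d=\mu^{-1/\omega}\|y-z\|$. Comparing the objective at $y$ and at $z$, and using $1+\beta=2/\omega$, we get $d^2/2\le Ld^\tau+1$. If $d\ge1$, the right side is at most $(L+1)d$. This proves (a).

For (b), compare the objective at $y$ and at $a$, and expand $\|(a-y)+(y-z)\|^2$. For (c), apply (b) at $y+t(a-y)$, use convexity, divide by $t$ and let $t\downarrow0$. □

The following lemma is standard (compare [17]).

**Lemma 2.4.** *Let $\alpha\in(0,1]$, $K\ge0$, $\gamma>0$ and $0<\gamma\lambda_k<1$. Suppose that $a_k\ge0$ and*
$$a_{k+1}\le(1-\gamma\lambda_k)a_k+K\lambda_k^{1+\alpha}\qquad(k\ge0).$$

(a) *If $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, then $a_k\to0$.*

(b) *If $\lambda_k=2/(\gamma(k+k_0))$ with $k_0>2$, then $a_k\le A(k+k_0)^{-\alpha}$, where $A=\max\{a_0k_0^\alpha,\,K(2/\gamma)^{1+\alpha}\}$.*

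*Proof.* (a) Given $\varepsilon>0$, for large $k$ we have $a_{k+1}-\varepsilon\le(1-\gamma\lambda_k)(a_k-\varepsilon)$. Hence $\limsup a_k\le\varepsilon$.

(b) Put $n=k+k_0$. If $a_k\le An^{-\alpha}$, then $a_{k+1}\le An^{-\alpha}(1-1/n)\le A(n+1)^{-\alpha}$. □

## 3. Two-scale splitting algorithm

Let $f=f_1+f_2+f_3$, where $f_i(x,x)=0$ for all $x\in C$.

**Assumption 1.** There are $L,\gamma>0$ and $\tau\in(0,1]$ such that:

**A.1** For all $x\in C$ and $i=1,2,3$, the function $f_i(x,\cdot)$ is $\tau$-Hölder with constant $L$.

**A.2** For all $x\in C$, the functions $f_1(x,\cdot)$, $f_2(x,\cdot)$ and $f(x,\cdot)$ are convex.

**A.3** $f$ is $\gamma$-strongly pseudomonotone and $EP(f,C)$ has a solution $x^*$.

Condition A.1 is alternative (ii) in the partial Hölder continuity of [1, 10]. No continuity in the first variable is required. By A.3,

$$f(x,x^*)\le-\gamma\|x-x^*\|^2\qquad\forall x\in C, \tag{3.1}$$

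so the solution is unique. Since $|f(x,x^*)|\le3L\|x-x^*\|^\tau$, the diameter of $C$ is at most $D:=2(3L/\gamma)^{1/\omega}$.

The algorithm solves the non-convex subproblem first. It then solves the convex subproblems near the point found, with a much smaller parameter.

**Algorithm 3.1.** (Two-scale splitting algorithm)

**Step 0.** Choose $x^0,c\in C$ and parameters $\lambda_k>0$, $\ 0<\nu_k\le\mu_k\le1/(1+\gamma)$, $\ \theta_k\in[0,\frac12]$. Set $k=0$.

**Step 1.** Put $z^k=(1-\theta_k)x^k+\theta_kc$. Find $y^k\in C$ that minimizes
$$\mu_kf_3(x^k,y)+\tfrac12\|y-z^k\|^2$$
over $y\in C$ up to an additive error $\mu_k\nu_k^\beta$.

**Step 2.** Compute
$$\bar y^k=\operatorname{argmin}\Big\{\nu_kf_1(x^k,y)+\tfrac12\|y-y^k\|^2:\ y\in C\Big\},$$
$$\tilde y^k=\operatorname{argmin}\Big\{\nu_kf_2(x^k,y)+\tfrac12\|y-\bar y^k\|^2:\ y\in C\Big\}.$$

**Step 3.** Put
$$q^k=\frac{z^k-y^k}{\mu_k}+\frac{y^k-\tilde y^k}{\nu_k},\qquad x^{k+1}=P_C(x^k-\lambda_kq^k).$$
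Increase $k$ by one and return to Step 1.

The infimum in Step 1 is finite, so $y^k$ exists even when the infimum is not attained. The problems in Step 2 are continuous and strongly convex, and so have unique solutions.

Below, $K$ denotes a constant that depends only on $L,\gamma,\tau$ and may change from line to line. When discussing a single iteration we drop the index $k$, write $x^+=x^{k+1}$, and put $p=(y-\tilde y)/\nu$. Thus $q=(z-y)/\mu+p$.

**Lemma 3.2.** *Under Assumption 1, for every $a\in C$,*

$$\|y-z\|\le M\mu^{1/\omega},\qquad \|p\|\le2M\nu^{1/\omega-1}, \tag{3.2}$$

$$\langle p,a-y\rangle\le\sum_{i=1}^2\big(f_i(x,a)-f_i(x,y)\big)+K\nu^\beta, \tag{3.3}$$

$$\langle q,a-y\rangle\le f(x,a)-f(x,y)+\frac\gamma4\|a-y\|^2+K\frac{\nu^\beta}{\mu}. \tag{3.4}$$

*Moreover,*

$$\begin{aligned}\|x^+-x^*\|^2\le{}&(1-\gamma\lambda)\|x-x^*\|^2+2\lambda\langle q,y-x\rangle+\lambda^2\|q\|^2\\&+K\lambda\Big(\|y-x\|^\tau+\frac{\nu^\beta}{\mu}\Big).\end{aligned} \tag{3.5}$$

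*Proof.* Put $p_1=(y-\bar y)/\nu$ and $p_2=(\bar y-\tilde y)/\nu$, so that $p=p_1+p_2$. Since $\nu^\beta\le\mu^\beta$, Lemma 2.3(a) applies to all three subproblems. It gives $\|p_i\|\le M\nu^{1/\omega-1}$ and (3.2).

By Lemma 2.3(c),
$$\langle p_1,a-y\rangle\le f_1(x,a)-f_1(x,\bar y)+\|p_1\|\,\|\bar y-y\|,$$
$$\langle p_2,a-y\rangle\le f_2(x,a)-f_2(x,\tilde y)+\|p_2\|\,\|\tilde y-y\|.$$
Both $\bar y$ and $\tilde y$ lie within $2M\nu^{1/\omega}$ of $y$. Hence each product of norms is at most $K\nu^{2/\omega-1}=K\nu^\beta$. By A.1, replacing $\bar y$ and $\tilde y$ by $y$ in the function values costs at most $K\nu^{\tau/\omega}=K\nu^\beta$. Adding the two inequalities gives (3.3).

Now add to (3.3) the inequality of Lemma 2.3(b) for $f_3(x,\cdot)$. We obtain
$$\langle q,b-y\rangle\le f(x,b)-f(x,y)+\frac{\|b-y\|^2}{2\mu}+K\nu^\beta\qquad\forall b\in C .$$
Take $b=y+s(a-y)$ with $s=\gamma\mu/2\in(0,1)$. Convexity of the sum gives
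$$f(x,b)-f(x,y)\le s\big(f(x,a)-f(x,y)\big).$$
Dividing by $s$, we get (3.4).

Finally, take $a=x^*$ in (3.4). We have $-f(x,y)\le3L\|y-x\|^\tau$ and
$$\frac\gamma4\|x^*-y\|^2\le\frac\gamma2\|x^*-x\|^2+\frac\gamma2D^{\omega}\|y-x\|^\tau .$$
Together with (3.1), these give
$$\langle q,x^*-y\rangle\le-\frac\gamma2\|x-x^*\|^2+K\Big(\|y-x\|^\tau+\frac{\nu^\beta}\mu\Big).$$
Since $P_C$ is nonexpansive,
$$\|x^+-x^*\|^2\le\|x-x^*\|^2+2\lambda\langle q,x^*-y\rangle+2\lambda\langle q,y-x\rangle+\lambda^2\|q\|^2,$$
and (3.5) follows. □

**Theorem 3.3.** *Let Assumption 1 hold with $\tau>2-\sqrt2$. In Algorithm 3.1 take*
$$0<\lambda_k\le(1+\gamma)^{-2},\qquad\mu_k=\lambda_k^{1/(2-\tau)},\qquad\nu_k=\lambda_k\mu_k,\qquad\theta_k=0 .$$
*If $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, then $x^k\to x^*$ strongly. For $\lambda_k=\big((1+\gamma)^2+\gamma k/2\big)^{-1}$ we have*
$$\|x^k-x^*\|^2\le Kk^{-\kappa}\quad(k\ge1),\qquad\kappa=\frac2{(2-\tau)^2}-1,$$
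*where $K$ depends only on $L,\gamma,\tau$.*

*Proof.* The parameters are admissible, because $\nu\le\mu\le\lambda^{1/2}\le1/(1+\gamma)$. We have $z=x$ and $\nu=\lambda^{(1+\omega)/\omega}$. By (3.2), and since $\mu^{1/\omega-1}\le\nu^{1/\omega-1}$,
$$\|y-x\|\le M\lambda^{1/\omega^2},\qquad\max\{\|p\|,\|q\|\}\le3M\nu^{(1-\omega)/\omega}=3M\lambda^{(1-\omega^2)/\omega^2}.$$
The four error terms in (3.5) therefore satisfy

$$\begin{aligned}
\langle q,y-x\rangle&=-\frac{\|y-x\|^2}{\mu}+\langle p,y-x\rangle\le K\lambda^{(2-\omega^2)/\omega^2}=K\lambda^\kappa,\\
\lambda\|q\|^2&\le K\lambda^{1+2(1-\omega^2)/\omega^2}=K\lambda^\kappa,\\
\nu^\beta/\mu&=\lambda^{((1+\omega)(2-\omega)-\omega)/\omega^2}=\lambda^\kappa,\\
\|y-x\|^\tau&\le K\lambda^{(2-\omega)/\omega^2}\le K\lambda^\kappa .
\end{aligned}$$

Consequently,
$$\|x^{k+1}-x^*\|^2\le(1-\gamma\lambda_k)\|x^k-x^*\|^2+K\lambda_k^{1+\kappa}.$$
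Here $0<\kappa\le1$ and $\|x^0-x^*\|\le D$. Both claims follow from Lemma 2.4, with $k_0=2(1+\gamma)^2/\gamma$ in part (b). □

Let $V$ be the linear span of $C-C$. We say that $C$ has a *relative interior ball* with center $c$ and radius $R>0$ if $c+v\in C$ whenever $v\in V$ and $\|v\|\le R$. Every nonempty convex set in a finite-dimensional space has such a ball.

**Theorem 3.4.** *Let Assumption 1 hold with any $\tau\in(0,1]$, and let $C$ have a relative interior ball with center $c$ and radius $R$. In Algorithm 3.1 take this point $c$ and*
$$\mu_k=\lambda_k,\qquad\nu_k=\lambda_k^{2/\tau},\qquad\theta_k=\frac{2M}{R}\lambda_k^{1/(2-\tau)},$$
*where $0<\lambda_k\le\bar\lambda:=\min\{(1+\gamma)^{-2},(R/(4M))^{2-\tau}\}$. If $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, then $x^k\to x^*$ strongly. For $\lambda_k=(1/\bar\lambda+\gamma k/2)^{-1}$ we have*
$$\|x^k-x^*\|^2\le Kk^{-\tau/(2-\tau)}\quad(k\ge1),$$
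*where $K$ depends only on $L,\gamma,\tau,R$.*

*Proof.* In this proof $K$ may also depend on $R$. The bound $\lambda\le\bar\lambda$ makes the parameters admissible. Put $r=M\lambda^{1/\omega}$, so that $\theta R=2r$. For $v\in V$ with $\|v\|\le2r$,
$$z+v=(1-\theta)x+\theta(c+v/\theta)\in C .$$
By (3.2), $\|y-z\|\le r$. Hence $y+v\in C$ whenever $v\in V$ and $\|v\|\le r$. For such $v$, (3.3) gives
$$\langle p,v\rangle\le2Lr^\tau+K\nu^\beta\le K\lambda^\beta .$$
Since $p\in V$, we get $\|p\|\le K\lambda^\beta/r$, and therefore $\|q\|\le K\lambda^{1/\omega-1}$. It follows that
$$\lambda\|q\|^2\le K\lambda^\beta,\qquad\|q\|\,\|y-z\|\le K\lambda^\beta .$$
Also $\nu^\beta/\mu=\lambda^\beta$ and $\|y-x\|^\tau\le(r+\theta D)^\tau\le K\lambda^\beta$.

It remains to bound $\langle q,y-x\rangle$. We use the identity
$$(1-\theta)(y-x)=(y-z)+\theta(c-y).$$
By (3.4) with $a=c$, we have $\langle q,c-y\rangle\le K$. Since $\theta\le\frac12$ and $\theta\le K\lambda^\beta$, we obtain $\langle q,y-x\rangle\le K\lambda^\beta$. Thus (3.5) becomes
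$$\|x^{k+1}-x^*\|^2\le(1-\gamma\lambda_k)\|x^k-x^*\|^2+K\lambda_k^{1+\beta}, \tag{3.6}$$
and Lemma 2.4 applies. □

**Remark 3.5.** (a) The threshold comes from two competing requirements. The error $\nu^\beta/\mu$ in (3.4) is small only if $\nu^{\tau/(2-\tau)}\ll\mu$. The bound on $\langle p,y-x\rangle$ is small only if $\mu\ll\nu^{1-\tau}$. These are compatible exactly when $\tau/(2-\tau)>1-\tau$, that is, when $\tau>2-\sqrt2$.

(b) The error term in (3.6) has order $\lambda_k^{2/(2-\tau)}$, the same order as in the analysis of [10] for convex components. On the other hand, [10] allows a Lipschitz-type first component on an unbounded set, which A.1 does not.

(c) Condition A.3 is used only through (3.1). Both theorems therefore also apply to minimizing a convex sum with quadratic growth, when the three terms are Hölder and one is non-convex.

(d) Step 3 is an inexact projected subgradient step, as in [14]. Adding subgradients taken at nearby points is in the spirit of the fuzzy sum rule [7]. The separation of $\mu_k$ from $\nu_k$ is what makes that sum usable here.

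## 4. Examples and exactness of the threshold

**Example 4.1.** (*Failure of 3-CSA on the line*) Let $C=[-1,1]$, $g(y)=\max\{y,-2y\}$ and
$$f_1(x,y)=x(y-x),\qquad f_2(x,y)=g(y)-g(x)-\tfrac12(y-x),\qquad f_3(x,y)=g(x)-g(y).$$
Then $f(x,y)=(x-\frac12)(y-x)$. Assumption 1 holds with $\tau=\gamma=1$ and $x^*=\frac12$.

Each substep of 3-CSA replaces the current point $x$ by a solution of (1.1) with $z=x$. Suppose that $x\le0$ and $0<\mu\le1$.

- For $i=1$ the solution is $(1-\mu)x\le0$.
- For $i=2$ the objective is strictly increasing on $[0,1]$.
- For $i=3$ the objective is strictly smaller at $-y$ than at $y$, for every $y>0$.

Thus the iterates never leave $[-1,0]$. This holds for all step sizes in $(0,1]$ and for every order of the components, including random orders.

In contrast, run Algorithm 3.1 from $x=0$ with exact subproblems and the parameters of Theorem 3.3, so that $\mu=\lambda\le\frac14$ and $\nu=\lambda^2$. Then $y=\bar y=-2\lambda$ and $\tilde y=-2\lambda+\frac52\lambda^2$. Hence $q=-\frac12$, which is exactly the derivative of $f(0,\cdot)$, and $x^+=\lambda/2>0$.

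**Example 4.2.** (*A concave component that hides the solution*) Let $0<\tau\le2-\sqrt2$. For $\tau\in(0,1)$, this restriction is equivalent to

$$\frac{\tau}{1-\tau}\le2-\tau. \tag{4.1}$$

Let $H$ be infinite-dimensional. Fix an orthonormal sequence $u_0,u_1,\dots$ with infinite-dimensional orthogonal complement, and let $e$ be any unit vector in that complement. Put
$$r_n=2^{-n},\qquad\rho_n=r_n^{1/(1-\tau)}\le r_n,$$
$$C_e=\Big\{se+\sum_{n\ge0}t_nu_n:\ 0\le s\le1,\ |t_n|\le(1-s)r_n\ \ \forall n\Big\}.$$
This compact convex set is a pyramid with apex $e$. Its base
$$B=C_e\cap e^\perp=\Big\{\sum_{n\ge0}t_nu_n:\ |t_n|\le r_n\ \ \forall n\Big\}$$
does not depend on $e$. For $|t|\le r_n$ and $y\in C_e$, define
$$g_n(t)=r_n^{\tau-1}|t|+\rho_n^{\tau-1}\max\{|t|-r_n+\rho_n,\,0\},\qquad G(y)=4\sum_{n\ge0}g_n(\langle y,u_n\rangle).$$
Since $0\le g_n\le r_n^\tau+\rho_n^\tau$, the series converges uniformly, and $G$ is convex.

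The function $G$ is also $\tau$-Hölder. Indeed, if $|t-t'|\le\delta$, then
$$|g_n(t)-g_n(t')|\le\min\{r_n^\tau,r_n^{\tau-1}\delta\}+\min\{\rho_n^\tau,\rho_n^{\tau-1}\delta\}.$$
Both $(r_n)$ and $(\rho_n)$ are geometric sequences with ratio at most $\frac12$. For any such sequence $(b_n)$,
$$\sum_n\min\{b_n^\tau,b_n^{\tau-1}\delta\}\le\sum_{b_n\le\delta}b_n^\tau+\delta\sum_{b_n>\delta}b_n^{\tau-1}\le\Big(\frac1{1-2^{-\tau}}+\frac1{1-2^{\tau-1}}\Big)\delta^\tau .$$

Let $\mathcal P_e$ be the problem on $C_e$ with components
$$f_1(x,y)=\langle x,y-x\rangle,\qquad f_2(x,y)=G(y)-G(x),$$
$$f_3(x,y)=G(x)-G(y)-\langle e,y-x\rangle .$$
Their sum $f(x,y)=\langle x-e,y-x\rangle$ is affine in $y$ and $1$-strongly monotone, and the solution is $x^*=e$. Since $C_e$ lies in the ball of radius $2$, Assumption 1 holds with $\gamma=1$ and a constant $L$ that depends only on $\tau$. The function $f_3(x,\cdot)$ is concave. Apart from the convexity of this component, the data satisfy all hypotheses of [10, Theorem 3.2].

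**Lemma 4.3.** *In $\mathcal P_e$, let $x\in B$, $z\perp e$, $\mu\in\mathbb R$ and $i\in\{1,2,3\}$. Then* (1.1) *has a solution, and all its solutions lie in $B$.*

*Proof.* Let $\Phi$ be the objective in (1.1). It is continuous on the compact set $C_e$, so it has a minimizer. Take $y=se+w\in C_e$ with $s>0$ and $w\in B$. We find a strictly better point of $B$. Since $x,z\perp e$,
$$\Phi(y)=\Phi(w)+\tfrac12s^2\quad(i=1,2),\qquad\Phi(y)=\Phi(w)+\tfrac12s^2-\mu s\quad(i=3).$$
Hence $w$ is strictly better, unless $i=3$ and $0<s\le m:=\min\{1,2\mu\}$.

In that remaining case, let $n\ge0$ be the first index with $r_n^{2-\tau}\le m$. Then

$$r_n^{2-\tau}\le2\mu,\qquad s\le m<4r_n^{2-\tau}. \tag{4.2}$$

Put $t=\langle w,u_n\rangle$, $\zeta=\langle z,u_n\rangle$ and $d=r_n-|t|$. The definition of $C_e$ gives $d\ge sr_n$. Choose $t'\in\{-r_n,r_n\}$ with $t'\zeta=r_n|\zeta|$, and let $w'=w+(t'-t)u_n\in B$. Then
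$$\tfrac12\|w'-z\|^2-\tfrac12\|w-z\|^2=\tfrac12(r_n^2-t^2)-(r_n|\zeta|-t\zeta)\le r_nd .$$
Since $\rho_n^{\tau-1}=1/r_n$, we also have
$$G(w')-G(w)=4r_n^{\tau-1}d+4\min\{d,\rho_n\}/r_n .$$
Therefore

$$\Phi(w')-\Phi(y)\le\big(r_n-4\mu r_n^{\tau-1}\big)d+\mu\Big(s-\frac{4\min\{d,\rho_n\}}{r_n}\Big)-\frac{s^2}2. \tag{4.3}$$

The first term on the right is nonpositive by (4.2). So is the second, because $d/r_n\ge s$ and, by (4.1) and (4.2),
$$4\rho_n/r_n=4r_n^{\tau/(1-\tau)}\ge4r_n^{2-\tau}>s .$$
Thus $\Phi(w')<\Phi(y)$. □

We now specify the methods to which the lower bound applies. A *query* is a tuple $(i,\mu,x,z)\in\{1,2,3\}\times\mathbb R\times H\times H$. Its *answer* consists of

- the point $\hat x=P_C(x)$;
- the solution set of (1.1) with first argument $\hat x$, or an approximate solution of any requested accuracy if that set is empty;
- the values $f_j(\hat x,y)$, $j=1,2,3$, at the returned points $y$.

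Taking $\mu=0$ gives projections and arbitrary function values. Taking $\mu<0$ gives the proximal subproblems of $-f_i$, as used in DC methods.

A *splitting method* is a deterministic rule that chooses each query from the previous answers, and outputs a point $x^N\in H$ after $N$ answers. It may know $L,\gamma,\tau$, but it has no other access to $C$ or the $f_i$. It is a *span method* if its query vectors and outputs lie in the closed linear span of the points returned so far. Algorithm 3.1, with $\theta_k=0$ and $x^0=P_C(0)$, is a span method that makes four queries per iteration.

The proof of the next theorem uses the resisting oracle technique of [12], which was applied to proximal oracles in [16].

**Theorem 4.4.** *Let $0<\tau\le2-\sqrt2$, let $H$ be infinite-dimensional, and consider any splitting method.*

(a) *For every $N$ there is a problem $\mathcal P_e$ on which $\|x^N-x^*\|\ge1$.*

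(b) *If $H$ is not separable, there is a problem $\mathcal P_e$ on which $\|x^N-x^*\|\ge1$ for all $N$.*

(c) *If the method is a span method, then $\|x^N-x^*\|\ge1$ for all $N$ on every problem $\mathcal P_e$.*

*Proof.* Let $\mathcal P_0$ be the problem on $B$ with components $f_1,f_2,-f_2$. It does not depend on $e$, and it is the restriction of every $\mathcal P_e$ to $B$.

Consider a query with $x,z\perp e$. Lemma 4.3 with $\mu=0$ shows that $P_{C_e}(x)=P_B(x)$. A second application shows that the solution sets of (1.1) over $C_e$ and over $B$ coincide. So this query has the same answer in $\mathcal P_e$ as in $\mathcal P_0$.

(a) Run the method on $\mathcal P_0$ for $N$ queries. Choose a unit vector $e$ orthogonal to all $u_n$, to the $2N$ query vectors and to $x^N$. By induction, the run on $\mathcal P_e$ is identical. Its solution is $e$, and $\|x^N-e\|^2=\|x^N\|^2+1\ge1$.

(b) The whole run on $\mathcal P_0$ involves only countably many query vectors and outputs. In a non-separable space we can choose $e$ orthogonal to all of them and to all $u_n$, and argue as in (a).

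(c) By induction, all points returned in $\mathcal P_e$ lie in $B$, so all query vectors and outputs are orthogonal to $e$. □

Theorems 3.3 and 4.4 together answer the question of the Introduction.

**Corollary 4.5.** *Let $H$ be infinite-dimensional and $\tau\in(0,1]$. The following are equivalent:*

1. $\tau>2-\sqrt2$.
2. *For all $L,\gamma>0$, some splitting method converges to the solution uniformly over all problems in $H$ that satisfy Assumption 1.*
3. *For all $L,\gamma>0$, some span method converges strongly to the solution of each such problem.*

## 5. Conclusion

Under Assumption 1, one non-convex Hölder component can be split from a convex sum by solving its subproblem at a larger scale than the convex subproblems. On general feasible sets this gives a dimension-free rate when $\tau>2-\sqrt2$. At and below that exponent, no deterministic splitting method in the sense of Section 4 has a uniform rate in infinite dimensions. With a known relative interior ball, every exponent is admissible.

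We do not claim that the exponent $\kappa$ in Theorem 3.3 is optimal. The lower bound does not cover randomized methods, or methods with further information such as gradients or an explicit description of $C$. These questions, and the case of several non-convex components, are left open.

## References

[1] Anh, P.K., Hai, T.N., *Splitting extragradient-like algorithms for strongly pseudomonotone equilibrium problems*, Numer. Algorithms, **76**(2017), 67-91.

[2] Anh, P.K., Hai, T.N., *A splitting algorithm for equilibrium problem given by the difference of two bifunctions*, J. Fixed Point Theory Appl., **20**(2018), 1-15.

[3] Atenas, F., Solodov, M., *Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity*, arXiv:2611.35197, 2026.

[4] Blum, E., Oettli, W., *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63**(1994), 123-145.

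[5] Borwein, J.M., Preiss, D., *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc., **303**(1987), 517-527.

[6] de Brito, J., Lara, F., Thang, T.V., *Splitting proximal point algorithms for the sum of prox-convex functions*, arXiv:2601.06970, 2026.

[7] Clarke, F.H., Ledyaev, Yu.S., Stern, R.J., Wolenski, P.R., *Nonsmooth Analysis and Control Theory*, Springer, New York, 1998.

[8] Duc, P.M., Le, X.T., *A splitting subgradient algorithm for solving equilibrium problems involving the sum of two bifunctions and application to Cournot-Nash model*, RAIRO Oper. Res., **55**(2021), S1395-S1410.

[9] Feng, Z., Yuan, Y., *A perturbed DCA for computing d-stationary points of nonsmooth DC programs*, arXiv:2601.02084, 2026.

[10] Hai, T.N., Thuong, N.T., *A new splitting algorithm for equilibrium problems and applications*, Stud. Univ. Babeş-Bolyai Math., **67**(2022), no. 1, 129-144.

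[11] Hai, T.N., Vinh, N.T., *Two new splitting algorithms for equilibrium problems*, Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat., **111**(2017), 1051-1069.

[12] Nemirovsky, A.S., Yudin, D.B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] Pang, J.-S., Razaviyayn, M., Alvarado, A., *Computing B-stationary points of nonsmooth DC programs*, Math. Oper. Res., **42**(2017), no. 1, 95-118.

[14] Santos, P., Scheimberg, S., *An inexact subgradient algorithm for equilibrium problems*, Comput. Appl. Math., **30**(2011), 91-107.

[15] Shalev-Shwartz, S., *SDCA without duality, regularization, and individual convexity*, Proc. 33rd International Conference on Machine Learning, 2016.

[16] Woodworth, B., Srebro, N., *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, **29**(2016).

[17] Xu, H.K., *Iterative algorithms for nonlinear operators*, J. Lond. Math. Soc., **66**(2002), no. 2, 240-256.
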